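# A Short Proof of the Sample Size Bounds for Threshold Networks with Equivalences

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Shawe-Taylor's two sample size bounds for multiple output threshold networks with shared weights. Both bounds follow by substitution in a single inequality, which comes from one averaging argument and one count of regions. The constants are improved in both cases.

## 1. INTRODUCTION

Shawe-Taylor (1995), extending Baum and Haussler (1989), bounded the number of examples needed for generalisation in a feedforward threshold network whose weights are tied by equivalences. Suppose the network has $W$ weight classes, and $N$ computational nodes divided into $n$ classes. His Theorem 2.5 states that if it makes no error on

$$m\ge \frac{1}{\varepsilon(1-\sqrt\varepsilon)}\left[\log\frac{1.3\times 2^n}{\delta}+2(W-n)\log\frac{6\sqrt N}{\varepsilon}\right] \tag{1}$$

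random examples, then with confidence $1-\delta$ its error is below $\varepsilon$. His Theorem 2.6 allows errors on a fraction $(1-\gamma)\varepsilon$ of the examples, provided

$$m\ge \frac{1}{\gamma^2\varepsilon(1-\sqrt{\varepsilon/N})}\left[4\log\frac{2^{n+2}}{\delta}+6(W-n)\log\frac{4N}{\gamma^{2/3}\varepsilon}\right]. \tag{2}$$

The original proof bounds the growth function of each node class by Cover's (1965) formula, and merges these bounds using the convexity of $x\log x$. It then quotes two different deviation theorems, from Anthony *et al.* (1990) and Shawe-Taylor and Anthony (1991). Each leaves an inequality in $m$ and $\log m$ to be solved. Later treatments of network growth functions retain the merging and solving steps (Anthony and Bartlett, 1999; Bartlett *et al.*, 2019).

We remove both steps by giving all node classes a bound with the same free parameter $z$. Multiplying the bounds then just adds exponents, and the final condition is linear in $m$. We also replace the two deviation theorems by one, whose proof takes three paragraphs. No result from learning theory is assumed.

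The underlying tools are known. Counting states one class at a time is the method of Baum and Haussler (1989) and Shawe-Taylor (1995). The recurrence for regions is Schläfli's, as used by Cover. The parameter $z$ occurs in the usual estimate of a binomial sum (see Anthony and Bartlett, 1999), where it is optimised at once. Our deviation inequality is a stripped-down form of the shadow sample argument of Catoni (2004, 2007), who arranges the examples in exchangeable groups, bounds an exponential moment and applies Jensen's inequality. Portier (2026) gives a related argument with groups of two. What is new here is the form and combination of these tools, which gives (1) and (2) together with almost no calculation.

Section 2 defines the networks and states the results. Section 3 proves the deviation inequality and Section 4 the growth bound. Section 5 combines them, and Section 6 compares the outcome with the earlier argument.

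## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. *Equivalence Networks*

A *threshold network* is a finite acyclic directed graph whose edges, called connections, carry real weights. Nodes without incoming connections are input nodes, and the others are computational nodes. One input node $n_0$ has constant value 1 and is connected to every computational node. The other inputs take real values.

A computational node outputs 1 if the weighted sum of its incoming values is positive, and 0 otherwise. (The convention that a zero sum gives output 1 is also covered below.) The network's output is the vector of values at a designated set of computational nodes.

An *equivalence network* also carries equivalence relations on its nodes and on its connections. The classes of connections are called *weight classes*, and only weight assignments constant on each weight class are allowed. The relations satisfy the following conditions.

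(a) The node $n_0$ is alone in its class.

(b) Equivalent connections start at equivalent nodes and end at equivalent nodes.

(c) Equivalent nodes have the same set of incoming weight classes.

A node may receive several connections from one weight class. Shawe-Taylor also requires each output node to be alone in its class, which we do not need. His symmetry networks are examples, with orbits as the classes.

**Lemma 2.1.** *The classes of computational nodes can be listed as $C_1,\dots,C_n$ so that every connection into $C_i$ starts at an input node or in an earlier class.*

*Proof.* By (b) and (c), if $(u,v)$ is a connection and $v'\sim v$, there is a connection $(u',v')$ with $u'\sim u$. Working backwards, we can therefore match any path ending at $v$ with an equally long path ending at $v'$. So the length of the longest path ending at a node is constant on each class. It increases strictly along connections, and we list the classes in order of this length. ∎

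### 2.2. *Main Results*

Throughout, $\mathcal N$ is an equivalence network with $W$ weight classes and $N\ge 1$ computational nodes in $n$ classes. We take $0<\varepsilon,\delta<1$ and $0<\gamma\le1$, and logarithms are natural. Examples are drawn independently from an arbitrary fixed distribution. An example counts as an error if any output is wrong.

**Theorem 2.2.** *Suppose that*

$$m\ge \frac{1}{\varepsilon(1-\sqrt\varepsilon)}\left[\log\frac{2^n}{\delta}+2(W-n)\log\frac{3\sqrt N}{\varepsilon}\right].$$

*Then, with probability at least $1-\delta$ over $m$ examples, every weight assignment of $\mathcal N$ that is correct on all of them has error less than $\varepsilon$.*

**Theorem 2.3.** *Suppose that*

$$m\ge \frac{1}{\gamma^2\varepsilon(1-\sqrt{\varepsilon/N})}\left[2\log\frac{2^n}{\delta}+4(W-n)\log\frac{5N}{\gamma\varepsilon}\right].$$

*Then, with probability at least $1-\delta$ over $m$ examples, every weight assignment of $\mathcal N$ that errs on at most a fraction $(1-\gamma)\varepsilon$ of them has error less than $\varepsilon$.*

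These sample sizes are no larger, term by term, than (1) and (2). The only comparison that is not immediate is

$$6\log\frac{4N}{\gamma^{2/3}\varepsilon}=4\log\frac{8(N/\varepsilon)^{3/2}}{\gamma}\ge 4\log\frac{5N}{\gamma\varepsilon}.$$

Thus the two theorems contain Theorems 2.5 and 2.6 of Shawe-Taylor (1995).

## 3. THEORETICAL BACKGROUND

### 3.1. *Errors and Growth Functions*

Let $H$ be a set of functions from $X$ to $Y$, and let $\nu$ be a distribution on examples $(x,y)\in X\times Y$. This includes the case of random inputs labelled by a target function. We make the customary measurability assumptions, as in Shawe-Taylor (1995). The error of $h\in H$ is

$$\mathrm{er}_\nu(h)=\nu\{(x,y):h(x)\ne y\}.$$

The *error pattern* of $h$ on a list of examples is the set of positions at which it errs. The *growth function* $B_H(m)$ is the largest number of error patterns that $H$ produces on $m$ examples.

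Call a sample of size $m$ *bad* if some $h\in H$ with $\mathrm{er}_\nu(h)\ge\varepsilon$ makes at most $(1-\gamma)\varepsilon m$ errors on it. Both main theorems assert that a bad sample has probability at most $\delta$, the first with $\gamma=1$.

We use the conventions $0^0=1$ and $0\log0=0$, and put

$$\varphi(\gamma)=\gamma+(1-\gamma)\log(1-\gamma).$$

Then $\varphi(1)=1$. Also $\varphi(\gamma)\ge\gamma^2/2$, because $\varphi(0)=0$ and $\varphi'(\gamma)=-\log(1-\gamma)\ge\gamma$.

### 3.2. *A Single Deviation Inequality*

**Theorem 3.1.** *For all positive integers $m$ and $t$, a random sample of size $m$ satisfies*

$$\Pr(\text{bad})\le B_H(tm)\exp\left\{-\varepsilon m\left(\varphi(\gamma)-\frac{\gamma^2}{t}\right)\right\}.$$

*Proof.* Fill an array of $m$ rows and $t$ columns with independent examples. Independently mark one uniformly chosen entry in each row. The marked entries form a random sample of size $m$. Let $K_h$ count the errors of $h$ on the marked entries, and $L_h$ its errors on the whole array. Set

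$$Z_h=(1-\gamma)^{K_h}e^{\gamma L_h/t},\qquad Z=\max_{h\in H}Z_h .$$

We estimate $\mathbb EZ$ in two ways.

First fix the array and average over the marks. If $h$ makes $l_i$ errors in row $i$, the mean of $Z_h$ is

$$\prod_{i=1}^m\left(1-\frac{\gamma l_i}{t}\right)e^{\gamma l_i/t}\le1 .$$

Hypotheses with the same error pattern on the array have the same $Z_h$. Bounding the maximum by a sum over the patterns gives $\mathbb EZ\le B_H(tm)$.

Next fix the marks and the marked examples, and average over the other $(t-1)m$ entries. If the marked sample is bad, fix an $h$ that shows this. Then $K_h\le(1-\gamma)\varepsilon m$, and $L_h$ has mean at least $K_h+(t-1)\varepsilon m$. Put $q=(1-\gamma)e^{\gamma/t}\le1$. By Jensen's inequality the mean of $Z_h$, and hence that of $Z$, is at least

$$q^{K_h}e^{\gamma\varepsilon m(1-1/t)}\;\ge\;q^{(1-\gamma)\varepsilon m}e^{\gamma\varepsilon m(1-1/t)}\;=\;e^{\varepsilon m(\varphi(\gamma)-\gamma^2/t)} .$$

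Since $Z\ge0$, we obtain $\Pr(\text{bad})\,e^{\varepsilon m(\varphi(\gamma)-\gamma^2/t)}\le\mathbb EZ\le B_H(tm)$. ∎

## 4. THE GROWTH FUNCTION FOR EQUIVALENCE NETWORKS

The *regions* of a finite set of hyperplanes are the connected components of the complement of their union.

**Lemma 4.1.** *Let $0<z\le1$ and let $M,d\ge0$ be integers. A set of at most $M$ hyperplanes through the origin of $\mathbb R^{d+1}$ has at most $2z^{-d}(1+z)^M$ regions.*

*Proof.* If there are no hyperplanes, or if $d=0$, there are at most two regions. Otherwise we use induction on $M$. Remove one hyperplane $P$ and then put it back. This splits in two each region that meets $P$. Such regions correspond to the regions cut out on $P\cong\mathbb R^d$ by the other hyperplanes. The total is therefore at most

$$2z^{-d}(1+z)^{M-1}+2z^{-(d-1)}(1+z)^{M-1}=2z^{-d}(1+z)^M. \qquad ∎$$

Write $B_{\mathcal N}$ for the growth function of the set of functions computed by $\mathcal N$.

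**Theorem 4.2.** *For every $m\ge1$ and $0<z\le1$,*

$$B_{\mathcal N}(m)\le 2^n z^{-(W-n)}e^{zNm}.$$

*Proof.* Fix $m$ examples. A weight assignment produces a table of the outputs of all $N$ computational nodes on these examples. The table determines the error pattern, so it suffices to count tables. We fill them in class by class, in the order of Lemma 2.1.

Let $d_i+1$ be the number of weight classes entering $C_i$. By (b), each weight class enters exactly one $C_i$, so $\sum_i d_i=W-n$. By (a)–(c), the connections from $n_0$ to $C_i$ form one of these classes. Call its weight the threshold weight.

Suppose the table entries for the earlier classes are fixed. The $m|C_i|$ weighted sums at the nodes of $C_i$ are then fixed linear forms in $d_i+1$ weights. In each form the threshold weight has coefficient 1. Lowering that weight slightly makes all these sums nonzero without changing any output. (Under the other convention for zero sums, raise it.)

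Hence every possible list of outputs for $C_i$ is attained in a region of the hyperplanes on which the forms vanish. The outputs are constant on each region. By Lemma 4.1 and $1+z\le e^z$, there are at most $2z^{-d_i}e^{zm|C_i|}$ such lists. Multiplying over $i$ gives the result. ∎

When $0<W-n\le Nm$, the choice $z=(W-n)/(Nm)$ gives $2^n\bigl(eNm/(W-n)\bigr)^{W-n}$, the growth bound of Shawe-Taylor (1995). For sample sizes it is easier to choose $z$ independently of $m$.

## 5. PROOF OF MAIN RESULTS

In Theorem 3.1, bound $B_{\mathcal N}(tm)$ by Theorem 4.2 with $z=\gamma^2\varepsilon/(Nt^2)$. For every positive integer $t$ this gives

$$\Pr(\text{bad})\le 2^n\left(\frac{Nt^2}{\gamma^2\varepsilon}\right)^{W-n}\exp\left\{-\varepsilon m\left(\varphi(\gamma)-\frac{2\gamma^2}{t}\right)\right\}. \tag{3}$$

*Proof of Theorem 2.2.* Take $\gamma=1$ and $t=\lceil2/\sqrt\varepsilon\,\rceil\le3/\sqrt\varepsilon$. Since $\varphi(1)=1$, inequality (3) gives

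$$\Pr(\text{bad})\le2^n\left(\frac{3\sqrt N}{\varepsilon}\right)^{2(W-n)}\exp\left\{-\varepsilon m(1-\sqrt\varepsilon)\right\}.$$

The hypothesis on $m$ says exactly that the right side is at most $\delta$. ∎

*Proof of Theorem 2.3.* Take $t=\lceil4\sqrt{N/\varepsilon}\,\rceil\le5\sqrt{N/\varepsilon}$. Since $\varphi(\gamma)\ge\gamma^2/2$, inequality (3) gives

$$\Pr(\text{bad})\le2^n\left(\frac{5N}{\gamma\varepsilon}\right)^{2(W-n)}\exp\left\{-\frac{\gamma^2\varepsilon m}{2}\left(1-\sqrt{\varepsilon/N}\right)\right\}.$$

Again the hypothesis on $m$ says exactly that the right side is at most $\delta$. ∎

## 6. CONCLUSION

Learning with and without training errors are two cases of inequality (3). As $m$ appears there only in the exponent, the sample sizes can be read off directly.

The argument also covers a range of parameters that the earlier derivation does not reach. With $d=W-n$, that derivation of (2) requires

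$$2^{n+2}\left(\frac{2eNm}{d}\right)^{d}e^{-\gamma^2\varepsilon m/4}\le\delta. \tag{4}$$

Fix $\delta$, a network with $d\ge1$, and $\varepsilon$ with $\varepsilon/N\le1/4$. Let $m$ be the least integer satisfying (2), and let $\gamma\to0$. Then $m$ has order $\gamma^{-2}\log(1/\gamma)$, while the exponential has order $\gamma^{d/(1-\sqrt{\varepsilon/N})}\ge\gamma^{2d}$. So the left side of (4) tends to infinity. Portier's (2026) sharper deviation inequality has the same exponential factor and would not change this.

The bound (2) is nevertheless correct as printed, by Theorem 2.3. The reason is that taking $t$ large brings the constant $1/4$ in the exponent close to $1/2$.
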